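# Limits on learning potential functions and their representations from tasks of unequal size

Claude

*Autonomous unpublished manuscript*

**Abstract** A multi-task agent can summarize solved tasks in one potential function, and can choose that function's features by their relevance to the domain. This article bounds what any method can achieve at either step, given exact, bounded, tabular values for $n$ independent source tasks. The bounds depend on the domain's *spread* $\chi$, which for uniformly weighted tasks of one size is the ratio of domain size to task size. We score a bounded potential by its *gain*, its inner product with the cross-task value function, whose norm we assume is bounded below. For uniformly weighted tasks of one size and $2\le n\le\chi$, the minimax gain is $\Theta(n/\chi)$. When sizes may differ arbitrarily, it is $\exp(-\Theta(\chi/n))$ for $\sqrt\chi\lesssim n\lesssim\chi$, even if the ideal potential is nearly perfect. Giving the potential the size of the current task restores a gain of order $n/\chi$, although this feature has no task relevance and can have arbitrarily little domain relevance. Finally, telling an exactly irrelevant feature from an almost maximally relevant one takes $\Omega(\chi/\log\chi)$ tasks in the worst case. This holds in one-step domains where $O(\chi^{2/3})$ tasks suffice if sizes are equal.

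**Keywords** Multi-task reinforcement learning · Potential-based shaping · Feature selection · Negative transfer · Minimax lower bounds

## 1 Introduction

An agent that has solved a few tasks usually knows something about the next. A robot that has mapped several buildings may recognize a tenth of the situations it meets in a new one, and we might expect it to obtain about a tenth of the benefit of full experience. This article shows that the expectation can fail badly when some buildings are much larger than others.

We use the framework of Snel and Whiteson [15]. Their agent transfers knowledge through a *potential function* that does not take the current task as input. Its target is a weighted average of the tasks' value functions, and its features are chosen by *domain relevance*, the squared error that results from dropping them. Their preferred weighting is uniform within each task, so a state counts for more in a small task than in a large one. Their monotonicity theorem assumes that all tasks share one weighting, and they give no finite-sample guarantee for either step.

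We quantify the departure from a shared weighting by a parameter $\chi\ge1$, the *spread*. For $n\le\chi$, a sample of $n$ tasks reveals values on an expected $\Omega(n/\chi)$ share of the next task. We ask how much of that information can be used.

The first question concerns the potential. Suppose the cross-task value function has norm bounded below, and positive weights differ by a factor of at most $R$. For $\sqrt\chi\lesssim n\lesssim\chi$, we show that the largest gain $G$ that a learner can guarantee satisfies
$$\ln(1/G)=\Theta\big(\min\{\ln(R\chi/n),\ \chi/n\}\big).$$
Thus unequal task sizes turn a linear benefit into an exponentially small one, whatever the learner. The hard tasks have one step, two actions and deterministic rewards.

The second question concerns the representation. One extra feature, the scale of the current weight, removes the exponential loss. Yet that feature's domain relevance can lie below any fixed threshold. We also prove that every test for exact irrelevance needs $\Omega(\chi/\log\chi)$ tasks in the worst case. Thresholding the observed relevance needs $O(\chi)$. In terms of spread, therefore, neither the FS-TEK algorithm of [15] nor any successor can save more than a logarithmic factor on this decision.

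Section 2 fixes the setting. Sections 3 and 4 treat potentials and representations, and Sects. 5 and 6 cover related work and limitations. Proofs appear in Appendix 2.

## 2 Background

This section recalls the quantities used in [15] and then states the learning problem.

### 2.1 Shaping and relevance

Potential-based shaping preserves optimal policies [12]. For tabular learners with the same experience, it is equivalent to initializing the value table with the potential [17]. We therefore treat a potential as a table $\Phi$ on a finite set $\mathbf X$ of state–action pairs.

A *task* $m$ supplies a probability vector $w_m$ on $\mathbf X$, written $\Pr(\mathbf x,a|m)$ in [15], and values $Q_m(x)\in[-1,1]$ on its support. A *domain* $d$ is a finitely supported distribution $D$ over tasks. It is *uniformly weighted* if each $w_m$ is uniform on its support. Put
$$p(x)=\mathrm E[w_m(x)],\qquad Q_d(x)=\frac{\mathrm E[w_m(x)Q_m(x)]}{p(x)},\qquad \|f\|^2=\sum_xp(x)f(x)^2,$$
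with $0/0=0$. The *cross-task value function* $Q_d$ minimizes
$$\mathrm{MSE}(\Phi)=\mathrm E\sum_xw_m(x)(Q_m(x)-\Phi(x))^2.$$
Given a sequence $c=(c_1,\dots,c_n)$ of tasks, Snel and Whiteson estimate it by
$$Q_c(x)=\frac{\sum_iw_{c_i}(x)Q_{c_i}(x)}{\sum_iw_{c_i}(x)}.$$

An *abstraction* partitions $\mathbf X$ into cells. Its *domain relevance* is $\|Q_d-\bar Q_d\|^2\in[0,1]$, where $\bar Q_d$ is the $p$-weighted average of $Q_d$ on each cell. Its *task relevance* is the same quantity computed within one task and averaged over tasks. The relevance of a feature is that of the abstraction which drops it.

### 2.2 Problem setting

A *learner* receives $\mathbf X$ and the weights and values of $n$ independent tasks from $D$. It returns a possibly random table $\Phi:\mathbf X\to[-1,1]$.

**Definition 1** (*Gain*) The gain of $\Phi$ is
$$\Gamma(\Phi)=\mathrm E\sum_xw_m(x)\Phi(x)Q_m(x)=\sum_xp(x)\Phi(x)Q_d(x).$$

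**Definition 2** (*Spread and size ratio*) Let $\sigma(x)=\mathrm E[w_m(x)^2]/p(x)$. The spread of $d$ is $\chi(d)=\sum_x\sigma(x)$. The size ratio $R(d)$ is the largest weight in the domain divided by the smallest positive one.

The spread equals one exactly when all tasks share their weights. Under uniform weighting, $R(d)$ is the ratio of the largest task size to the smallest. If these sizes agree, $\chi(d)$ is the number of pairs occurring in the domain divided by the number in a task.

**Definition 3** (*Minimax gain*) Fix $v\in(0,1)$. For $\chi\ge1$ and $1\le R\le\infty$, let
$$G(n,\chi,R)=\sup_{\text{learners}}\ \inf_d\ \mathrm E\,\Gamma(\Phi),$$
where $d$ ranges over all domains, on all finite sets, with $\chi(d)\le\chi$, $R(d)\le R$ and $\|Q_d\|^2\ge v$.

The last condition ensures that there is something to learn, since $\Gamma(Q_d)=\|Q_d\|^2$.

Gain also controls the least-squares objective of [15], because
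$$\mathrm{MSE}(0)-\mathrm{MSE}(\Phi)=2\Gamma(\Phi)-\|\Phi\|^2.$$
Clipping to $[-1,1]$ never increases MSE, and a learner may multiply its output by $G$. The minimax reduction in MSE therefore lies between $G^2$ and $2G$.

Our hard instances are *choice domains*. A task draws a start state $y$, the agent takes an action $a\in\{-1,1\}$, and the episode ends with reward $a\,q_m(y)$, where $q_m(y)\in\{-1,0,1\}$. The weight of $(y,a)$ is half the start probability of $y$. Values equal rewards here, so the three targets proposed in [15] coincide under this weighting. A cross-task policy $\pi$ has expected return $\Gamma(2\pi-1)$. The action, treated as a feature as in [15], has domain relevance $\|Q_d\|^2$.

## 3 Limits on potential functions

We first show how averaging goes wrong, then bound every learner, and finally give learners that match the bound.

### 3.1 Negative transfer from averaging

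Take $F$ ordinary states and eight neutral states with reward zero. A task picks an ordinary state $y$ uniformly. With probability $3/4$, it consists of $y$ and the neutral states, and $q_m(y)=1$. Otherwise, it consists of $y$ alone, and $q_m(y)=-1$.

Under uniform weighting, the spread is at most $F+1$ and $Q_d(y,1)=-1/2$. However, a state seen exactly once has expected estimate $+1/2$. For $n\le F/4$, the probability of exactly one sighting is at least $3n/(4F)$, and that of more is at most $n/(8F)$. Hence
$$\mathrm E\,\Gamma(Q_c)=-\tfrac16\,\mathrm E\,Q_c(y,1)\le-\frac{n}{24F}.$$
The averaged potential is worse than none.

### 3.2 A bound for every learner

The example can be repaired by trusting small tasks more. The following theorem limits all such repairs.

**Theorem 1** *For $v,\beta\in(0,1)$ there is a constant $C$ such that, for all $n,\chi\ge1$ and $1\le R\le\infty$,*
$$G(n,\chi,R)\le\min\left\{\frac{2n}{\chi},\ \ C\Big(\frac n{R\chi}\Big)^{\beta}+Ce^{-\chi/(Cn)}\right\}.$$
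*This bound holds even if only uniformly weighted choice domains are allowed. With arbitrary weights, $G(n,\chi,\infty)=0$ whenever $\chi\ge Cn^2$.*

*Proof* See Appendix 2.

The construction repeats the example at many scales. A state that looks positive in a large task is usually positive. Occasionally, it also occurs in much smaller tasks, where it is negative and counts for more. The two cases cancel in expectation. Evidence from the smaller tasks is cancelled in turn by still smaller ones. Polynomial interpolation makes the cancellation hold for repeated sightings too, while the mass needed at successive scales decreases geometrically.

### 3.3 Matching learners

**Theorem 2** *For $v\in(0,1)$ there is a constant $C$ such that, for $2\le n\le\chi$ and $1\le R\le\infty$:*

*(a) $G(n,\chi,R)\ge n/(CR\chi)$;*

*(b) if $n^2\ge C\chi$, then $G(n,\chi,R)\ge e^{-C\chi/n}$.*

*Proof* See Appendix 2.

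The first learner uses rejection sampling. The second takes a signed combination of the potentials $Q_c$ for sequences of different lengths, and then shrinks it. Taking logarithms in the two theorems gives the following.

**Corollary 1** *For fixed $v$ there is a constant $C$ such that, uniformly over $C\sqrt\chi\le n\le\chi/C$ and $1\le R\le\infty$,*
$$\ln\frac1{G(n,\chi,R)}=\Theta\left(\min\Big\{\ln\frac{R\chi}n,\ \frac\chi n\Big\}\right).$$

## 4 Limits on representation selection

Selection by relevance presumes that features of low relevance are safe to drop, and that they can be recognized. This section examines the two premises in turn.

### 4.1 A nearly irrelevant feature that learning needs

The *scale* of $x$ in task $m$ is $k=\lceil\log_2w_m(x)\rceil$. Adding it as a feature replaces $x$ by $(x,k)$ in that task, with the same weight and value. Under uniform weighting, it records the task's size to within a factor of two.

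**Theorem 3** *There is a learner that, given the scale feature, has expected gain at least*
$$\frac v2\left(1-e^{-v^2n/(64\chi)}\right)$$
*on every domain with $\chi(d)\le\chi$ and $\|Q_d\|^2\ge v$, where both quantities are computed before adding the feature. The feature's domain relevance is at most $1-v$. Under uniform weighting, its task relevance is zero.*

*Proof* See Appendix 2.

Combining this with Theorem 1 at $v=1-\varepsilon$ gives a separation.

**Corollary 2** *Fix $\varepsilon\in(0,1/2)$, and consider uniformly weighted domains with spread at most $\chi$ and $\|Q_d\|^2\ge1-\varepsilon$. The scale has task relevance zero and domain relevance at most $\varepsilon$. Yet for $n\le\chi$, dropping it lowers the minimax gain from $\Omega(n/\chi)$ to at most $Ce^{-\chi/(Cn)}$, where $C$ depends only on $\varepsilon$.*

### 4.2 Recognizing irrelevant features

A cautious agent might drop only features whose relevance is exactly zero. Such features are hard to recognize, even though a test sees the size of every source task.

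**Theorem 4** *For $v\in(0,1)$ there is a constant $C$ with the following property. Let $\chi\ge C$ and $1\le n\le\chi/(C\ln\chi)$. For every test based on $n$ tasks, there are uniformly weighted choice domains $d_0,d_1$, each with spread at most $\chi$ and at most $\chi^{42}$ states, such that:*

1. *the action has domain relevance zero in $d_0$ and at least $v$ in $d_1$;*
2. *the test's error probabilities on $d_0$ and $d_1$ sum to at least $1-1/\chi$.*

*Proof* See Appendix 2.

The next result shows that the bound is tight up to its logarithm, and that unequal sizes cause it.

**Proposition 1** *Fix $v$. On domains of spread at most $\chi$, relevance zero can be distinguished from relevance at least $v$, with error probability at most $1/3$:*

*(a) from $O(\chi)$ tasks, for any given abstraction, by thresholding its relevance on the sample;*

*(b) from $O(\chi^{2/3})$ tasks, for the action in a choice domain with $R(d)=1$.*

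*Proof* See Appendix 2.

## 5 Related work

The results connect multi-task learning, distribution testing and importance sampling.

### 5.1 Multi-task learning

Konidaris and Barto [9] learned shaping functions across tasks. Snel and Whiteson [15] introduced the weighted targets and the relevance criterion studied here. Abel et al. [1] study which initial policies and values transfer best over a task distribution. We know of no earlier minimax bound for the problems in Sects. 3 and 4 with unequal weights.

Hanneke and Kpotufe [6] and Hanneke and Xu [7] prove limits on adaptation in multi-task classification. Their difficulty is to identify the good sources from noisy data. Here, sources are observed exactly and have the same distribution as the target.

### 5.2 Distribution testing

Lower bounds of order $N/\log N$ are familiar for *estimating* functionals on $N$ symbols [8,16,18], including treatment effects with discrete covariates [20]. Our use of priors with matching moments comes from that literature.

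Testing an exact null is polynomially easier in those models. At constant accuracy, closeness testing takes $\Theta(N^{2/3})$ samples [5], and conditional independence of two binary variables takes $\Theta(N^{6/7})$ [4]. These are the analogues of Sect. 4.2 for tasks with one state, where $\chi$ is of order $N$. Theorem 4 goes beyond both exponents by using tasks of many sizes. The new ingredient is a recursion across scales that moves one prior almost entirely onto the exact null. The statistic in Proposition 1(b) adapts the count-weighted unbiased statistics of [4].

The recursion is related in spirit to the rare large values of Bahadur and Savage [3] and to the two-envelope paradox [10]. In our setting, bounded spread limits how much mass can be hidden in rare large weights.

### 5.3 Importance sampling

Each $Q_c(x)$ is a self-normalized importance sampling estimate. Agapiou et al. [2] bound the bias of such estimates by a second moment of the weights, and $\chi(d)$ is the $p$-average of that moment. Signed combinations over sample sizes are a standard way to reduce this bias [13]. The tradeoff between polynomial degree and coefficient size in Theorem 2(b) follows [18].

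The effect in Sect. 3.1 is a form of informative cluster size [11]. Spread is at most $\sum_x\max_mw_m(x)$, which has the form of the coverability coefficient of Xie et al. [19]. Our hard domains satisfy the stated bounds for this larger quantity as well.

## 6 Discussion and future work

### 6.1 Potential functions

Theorem 1 concerns potentials that receive no description of the target task. It bounds their least-squares benefit and, in choice domains, their first-episode return. It does not bound what an agent can later learn within the target task. The hard domains have many more than $\chi$ states, so the results concern spread rather than the number of states. The constant in the exponent, and whether $\beta=1$ is possible, remain open.

### 6.2 Representations

Domain relevance measures what a feature contributes once the domain is known. Corollary 2 shows that its contribution to learning can be far larger, and suggests keeping task size as an input when sizes vary widely. We have not evaluated this empirically. We also leave a logarithmic gap between Theorem 4 and Proposition 1(a).

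## Appendix 1: Glossary

| Symbol | Meaning |
|---|---|
| $w_m,\ Q_m$ | Weights and values of task $m$ |
| $p,\ Q_d$ | Mean weights and cross-task values |
| $\sigma(x),\ \chi(d)$ | Size-biased mean weight of $x$, and its sum over $x$ |
| $\Gamma,\ G$ | Gain and minimax gain |
| $r$ | Type of a state in the hard domains |
| $A(r),\ \bar A(r)$ | Signed and unsigned mass of a type |
| $L,\ J$ | Polynomial degree parameter and highest level |
| $F,\ N$ | Number of families and of states per family |

## Appendix 2: Proofs of the results in Sects. 3 and 4

### Polynomial tools

We use the Markov brothers' inequality [14]. If $f$ has degree at most $k$ and $|f|\le1$ on $[0,1]$, then $|f^{(i)}|\le2^i\mathsf T_k^{(i)}(1)$ on $[0,1]$, where $\mathsf T_k$ is the Chebyshev polynomial. In particular, $|f'|\le2k^2$. By Taylor's formula, the absolute values of the coefficients of $f$ sum to at most $\mathsf T_k(3)\le6^k$.

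For an integer $L\ge1$, define the Jackson kernel
$$\kappa(\sin^2\vartheta)=\left(\frac{\sin L\vartheta}{L\sin\vartheta}\right)^4.$$
It is a polynomial of degree $2L-2$ with $\kappa(0)=1$. On $[0,1]$,
$$0\le\kappa(s)\le\min\{1,(L^2s)^{-2}\},\qquad\kappa(s)\ge1-8L^2s,\tag{1}$$
where the last bound follows from Markov's inequality.

**Lemma 1** *Let $B>1$ and $0<t\le1/B$. There is a finitely supported signed measure $\nu$ on $[0,1]$ such that every polynomial $f$ of degree at most $L$ satisfies*
$$f(0)=\frac{B\kappa(t)}{B-1}f(t)-\frac{\kappa(Bt)}{B-1}f(Bt)+\int f\,d\nu,$$
*and $\int(1+L^2s)^2\,d|\nu|(s)\le648Bt^2L^4$.*

*Proof* On polynomials $g$ of degree at most $3L$, consider the functional
$$g\mapsto g(0)-\frac{Bg(t)-g(Bt)}{B-1}.$$
This is the error at zero of linear interpolation through $t$ and $Bt$, so it equals $Bt^2g''(\xi)/2$ for some $\xi\in[0,1]$. By Markov's inequality applied twice, its norm with respect to the supremum norm is at most $162Bt^2L^4$.

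The dual unit ball of this finite-dimensional space is the convex hull of the compact set of signed point evaluations. The functional is therefore integration against a finitely supported $\nu_0$ of total variation at most $162Bt^2L^4$. Take $g=\kappa f$ and $\nu=\kappa\nu_0$. By (1), $(1+L^2s)^2\kappa(s)\le4$. □

### Two priors on states

A *type* is a vector $r=(r_0,\dots,r_J)\in[-1,1]^{J+1}$. Later, $|r_j|$ will be the chance that a state is drawn for a level-$j$ task of its family, and $\operatorname{sgn}r_j$ will be its reward sign there. Let $e_j$ denote the unit vectors, and put
$$A(r)=\sum_j2^jr_j,\qquad\bar A(r)=\sum_j2^j|r_j|,\qquad h(r)=\max\{j:r_j\ne0\}.$$
All types used below have $r_0>0$.

Let $\mathcal P_L$ consist of the functions of $r$ that, in each coordinate separately, are polynomials of degree at most $L$ on each of $[-1,0]$ and $[0,1]$.

**Lemma 2** *For $\delta\in(0,1/4]$ and $\beta\in(0,1)$, there are $\tau\in(0,1)$ and $C_1$ with the following property. Whenever $L\ge1$, $J\ge2$ and $0<\theta\le\tau/L^2$, there are finitely supported distributions $\mu_0,\mu_1$ on types such that:*

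*(i) $\int f\,d\mu_0=\int f\,d\mu_1$ for every $f\in\mathcal P_L$;*

*(ii) $M=\int\bar A\,d\mu_1$ lies in $[\theta/2,3\theta]$, and $\int|A|\,d\mu_1\ge(1-\delta)M$;*

*(iii) $\int2^{(1+\beta)h}\,d\mu_i\le C_1$ for $i=0,1$;*

*(iv) $\mu_0(A\ne0)\le C_12^{-(1+\beta)J}$;*

*(v) if $g\in\mathcal P_{L-1}$, $|g|\le1$, and $|g(r+se_J)-g(r)|\le2L|s|$ whenever $r_J=0$ and $|s|\le1$, then*
$$\Big|\int Ag\,d\mu_1\Big|\le C_1M\,(L\theta2^{-J})^\beta.$$

*Proof* Put $q=1+\beta$ and
$$B=1+\frac4\delta,\qquad K=32+\frac{4(B+1)^2}{B-1},\qquad\eta=2592B\tau^{1-\beta}.$$
Choose $\tau$ so small that $B\tau\le1$ and $8\eta(K+33)\le\delta/2$. In particular, $\eta\le1/2$.

*Construction.* A *term* is a triple $(\omega,r,\ell)$ consisting of a real coefficient, a type and an integer label. We require that $r_j=0$ for $j\ge\ell$ and that $\bar A(r)\le\theta2^\ell$. We maintain a list of terms satisfying
$$\sum\omega f(r)=0\qquad\text{for all }f\in\mathcal P_L.\tag{2}$$
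Start with the two *roots* $(\pm1,\theta e_0,1)$.

Suppose a term has $\omega<0$, $A(r)\ne0$ and $\ell<J$. Set
$$t=|A(r)|2^{-\ell}\le\theta,\qquad r^s=r-s\operatorname{sgn}(A(r))\,e_\ell.$$
Using the measure $\nu$ from Lemma 1, replace the term by these children:

- a *null* child of type $r^t$ and coefficient $\omega B\kappa(t)/(B-1)$, which has $A(r^t)=0$;
- a *reversed* child of type $r^{Bt}$ and coefficient $-\omega\kappa(Bt)/(B-1)\ge0$;
- a *remainder* child of type $r^s$ and coefficient $\omega\nu(\{s\})$ for each atom $s$ of $\nu$.

Lemma 1 shows that (2) is preserved. Give a child of type $r^s$ the least label $\ell'>\ell$ for which $\bar A(r^s)\le\theta2^{\ell'}$. Since $\bar A(r^s)\le2^\ell(\theta+s)$,
$$2^{\ell'}\le2^{\ell+1}(1+s/\theta).\tag{3}$$
Repeat while possible. Only remainder children can be replaced again. Labels increase, so the process ends.

Call a surviving term *terminal* if $\omega<0$ and $A(r)\ne0$. It is a remainder child with $\ell\ge J$ and $r_J=0$. For each terminal term with $2|A(r)|\le2^J$, add two *mirror* terms $(\pm|\omega|,r',\ell+2)$, where
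$$r'=r-2A(r)2^{-J}e_J.$$
These preserve (2), and satisfy $A(r')=-A(r)$ and $\bar A(r')\le3\bar A(r)$.

Taking $f=1$ in (2) shows that the positive and negative coefficients have the same absolute sum $W$. Let $\mu_1$ give mass $\omega/W$ to the type of each positive term. Let $\mu_0$ give mass $|\omega|/W$ to the type of each negative term. This proves (i).

*Accounting.* Define the *load* of a term as $|\omega|2^{q\ell}$. Since $\theta L^2\le1$, we have $1+s/\theta\le(1+L^2s)/(\theta L^2)$. By (3) and Lemma 1, the total load of a term's remainder children is at most its own load times
$$4(\theta L^2)^{-q}\cdot648B\theta^2L^4\le\eta.$$
Each root has load at most four. All remainder children ever created therefore have total load at most $8\eta$.

By (3), a term's null and reversed children together have at most $K$ times its load. Its two mirrors have at most $32$ times its load. Call three terms *principal*: the positive root, and the null and reversed children of the negative root. All other surviving terms have total load at most
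$$8\eta(1+K+32)\le\delta/2.\tag{4}$$
The total load is thus bounded by a constant. Property (iii) follows because $h(r)<\ell$. Property (iv) follows because negative terms with $A\ne0$ have $\ell\ge J$.

For (ii), the positive root has coefficient one and $A=\bar A=\theta$. The principal reversed child has coefficient at most $1/(B-1)$, with $\bar A=(B+1)\theta$ and $|A|=(B-1)\theta$. By (4), the other positive terms contribute at most $\delta/2$ to $W$ and at most $\delta\theta/2$ to $WM$. Hence $1\le W\le2$ and $\theta\le WM\le3\theta$. Moreover,
$$W\int(\bar A-|A|)\,d\mu_1\le\frac{2\theta}{B-1}+\frac{\delta\theta}2=\delta\theta\le\delta WM.$$

For (v), $Ag\in\mathcal P_L$, so we may integrate against $\mu_0$ instead. Only terminal terms and their negative mirrors contribute. A terminal term and its mirror contribute $|\omega|A(r)(g(r)-g(r'))/W$. In absolute value, this is at most
$$|\omega||A(r)|\min\{2,\,4L|A(r)|2^{-J}\}\le4|\omega||A(r)|^q(L2^{-J})^\beta.$$
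The same bound holds for a terminal term without a mirror, because the minimum then equals two. Finally, $|A(r)|^q\le\theta^q2^{q\ell}$. Summing with (4) and using $\theta\le2M$ proves (v). □

### From priors to domains

Fix $\delta=(1-v)/14$ and take the priors of Lemma 2. By (i), the numbers $M_j=2^j\int|r_j|\,d\mu_i$ do not depend on $i$. They sum to $M$. For positive integers $F$ and $N$, define
$$S_j=\left\lceil N2^{-j}\Big(M_j+\frac{\delta M}{(j+1)^2}\Big)\right\rceil,\qquad T=\sum_{j=0}^J2^jS_j,\qquad S_*=\frac{\delta NM}{2^J(J+1)^2}.$$
We always take $S_*\ge1$. Then $S_j\ge S_*$. Rounding adds at most $2^j\le\delta NM/(j+1)^2$ to the $j$th summand of $T$, so
$$NM\le T\le(1+4\delta)NM.\tag{5}$$

Create $F$ families of $N$ states. Draw their types $r(y)$ independently from $\mu_i$, once for the whole domain. Add an ordered list of $\max_jS_j$ neutral states, whose rewards are always zero.

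Given the types, draw a *raw sample* in three steps:

1. Choose a family uniformly.
2. Choose a level $j$ with probability $2^jS_j/T$.
3. Put each state $y$ of the family into a set $U$ independently, with probability $|r_j(y)|$, and record its sign $\operatorname{sgn}r_j(y)$ if it is included.

Turn the raw sample into a uniformly weighted choice task with exactly $S_j$ states. If $|U|>S_j$, keep a uniformly random subset of size $S_j$. Otherwise, add the first $S_j-|U|$ neutral states. Use the recorded signs as $q_m$.

To define $D$, reweight this experiment by
$$\frac{\max\{1,|U|/S_j\}}{1+\zeta},\qquad\zeta=\mathrm E\big[(|U|/S_j-1)_+\,\big|\,\text{types}\big].$$
The numerator exactly cancels the chance that a member of $U$ is kept. For every non-neutral state, therefore,
$$p(y,a)=\frac{\bar A(r(y))}{2FT(1+\zeta)},\qquad Q_d(y,a)=a\,\frac{A(r(y))}{\bar A(r(y))}.\tag{6}$$

The reweighting factor is at least $1/(1+\zeta)$. Given the types, $n$ tasks from $D$ are thus within total variation $n\zeta$ of $n$ tasks made from raw samples without reweighting. The latter can be simulated from the raw samples alone.

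**Lemma 3** *For either prior, $R(d)\le2^{J+1}(J+1)^2/\delta$ and $\mathrm E\zeta\le S_*^{-1/2}$. There is $C_2\ge1$, depending only on $v$ and $\beta$, such that with probability at least $1-C_2S_*^{-1/2}$,*
$$\chi(d)\le C_2F/\theta+J+1$$
*and, for the prior $\mu_1$, also $\|Q_d\|^2\ge v$.*

*Proof* The ratio bound follows from $S_*\le S_j\le T\le2NM$. Averaged over types, $|U|$ at level $j$ is binomial with mean $N2^{-j}M_j\le S_j$. Its variance is at most $S_j$, so $\mathrm E(|U|-S_j)_+\le\sqrt{S_j}$. This bounds $\mathrm E\zeta$.

For the spread, use $\sigma(x)\le\max_mw_m(x)$. Level $j$ uses only the first $S_j$ neutral states, each with start probability $1/S_j$. Neutral states therefore contribute at most $J+1$.

A non-neutral state occurs only at levels $j\le h$, where $h=h(r(y))$. It contributes at most $Y/(\delta NM)$, where $Y=2^h(h+1)^2$. By Lemma 2(iii), $\mathrm EY$ is bounded by a constant $C'$. Also $Y\le\delta NM/S_*\le N/S_*$. The average of $Y$ over the $FN$ states thus has variance at most $C'/S_*$. It is at most $C'+1$ except with probability $C'/S_*$. Since $M\ge\theta/2$, the spread bound follows.

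Under $\mu_1$, the variable $|A|/M$ has mean in $[1-\delta,1]$ and is at most $2^{J+1}/M$. Its average over states has variance at most $2/S_*$. Except with probability $O(S_*^{-1/2})$, that average is at least $1-2\delta$ and $\zeta\le\delta$. Then (5) and (6) give
$$\|Q_d\|\ge\sum_xp(x)|Q_d(x)|\ge\frac{1-2\delta}{(1+4\delta)(1+\delta)}\ge1-7\delta.$$
Hence $\|Q_d\|^2\ge1-14\delta=v$. □

### The lower bounds

*Proof of Theorem 1* First take $\lfloor\chi\rfloor$ equally likely one-state tasks on distinct states, with independent uniform reward signs. This domain has spread $\lfloor\chi\rfloor$, size ratio one and $\|Q_d\|=1$. Unseen states contribute zero expected gain, so $G\le n/\lfloor\chi\rfloor\le2n/\chi$.

For the second bound, use Lemmas 2 and 3 with exponent $\beta'=(1+\beta)/2$. Put
$$L_0=\left\lfloor\frac{\tau\chi}{16C_2n}\right\rfloor.$$
If $L_0=0$, the bound is trivial for large $C$. Otherwise $\chi\ge16n$. If also $R<72/\delta$, the bound follows from $G\le2n/\chi$. In the remaining case, set
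$$L=\min\{L_0,n+1\},\qquad F=\lceil6n/L\rceil\le8n/L,\qquad\theta=2C_2F/\chi.$$
Then $\theta L^2\le\tau$ and $L\theta\le16C_2n/\chi$.

Let $J\ge2$ be the largest integer with $J+1\le\chi/2$ and $2^{J+1}(J+1)^2\le\delta R$. Draw the domain using $\mu_1$. By Lemma 3, it meets the conditions of Definition 3 with probability tending to one as $N\to\infty$.

Fix a learner, and write $\psi(y)=(\Phi(y,1)-\Phi(y,-1))/2$. By (6), its expected gain differs by at most $(2n+1)\mathrm E\zeta=o(1)$ from
$$\frac1{FT}\sum_y\mathrm E[A(r(y))\psi(y)],\tag{7}$$
where the learner is now run on tasks simulated from raw samples.

Fix $y$. Condition on the samples' families and levels, on all observations of other states, and on the random seeds of the simulation and the learner. These are independent of $r(y)$. Let $n_y$ be the number of samples from the family of $y$. Let $g(r)$ be the conditional mean of $\psi(y)$ when $r(y)=r$.

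A level-$j$ sample from this family shows $y$ as positive, negative or absent, with probabilities
$$(r_j)_+,\qquad(-r_j)_+,\qquad1-|r_j|.\tag{8}$$
These observations are independent given $r$. If $n_y<L$, then $g\in\mathcal P_{L-1}$. Changing $r_J$ from zero to $s$ changes the law of each observation by at most $|s|$ in total variation. Thus $g$ satisfies the hypotheses of Lemma 2(v).

If $n_y\ge L$, use instead $|\int Ag\,d\mu_1|\le M$. This event is impossible when $L=n+1$. Otherwise, its probability is at most
$$\binom nLF^{-L}\le(e/6)^L\le2^{-L_0}.$$
Sum over the $FN$ states in (7), use $T\ge NM$, and let $N\to\infty$. We obtain
$$G\le C_1(L\theta2^{-J})^{\beta'}+2^{-L_0}\,\mathbf 1\{L\le n\}.\tag{9}$$

By maximality of $J$, either $J+2>\chi/2$ or $2^{J+2}(J+2)^2>\delta R$. In the first case, $2^{-\beta'J}\le4\cdot2^{-\chi/4}$. In the second, $2^{-\beta'J}=O(R^{-\beta})$, because $\beta'>\beta$. Substituting in (9) proves the bound.

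For the last claim, $\chi\ge Cn^2$ with large $C$ ensures $L=n+1$. Merge all neutral states into one, adding their start probabilities. They now contribute at most one to the spread, and the rest of the argument is unchanged. With $R=\infty$, inequality (9) therefore holds for every $J\ge2$. Letting $J\to\infty$ gives $G\le0$, and the zero potential attains zero. □

*Proof of Theorem 4* Use Lemmas 2 and 3 with $\beta=1/2$ and
$$L=\lceil3\log_2\chi\rceil,\quad J=\lceil32\log_2\chi\rceil,\quad N=\lceil2^{5J/4}\rceil,\quad F=\lceil6n/L\rceil,\quad\theta=\frac{2C_2F}\chi.$$
For large $C$,
$$\theta L^2\le\frac{2C_2(6nL+L^2)}\chi\le\tau,\qquad F\le\chi,\qquad J+1\le\frac\chi2.$$
Since $M\ge1/\chi$, we also have $S_*\ge\delta\chi^7/(J+1)^2\ge\chi^6$. There are $FN+\max_jS_j\le\chi^{42}$ states.

Under $\mu_0$, Lemma 2(iv) shows that every state has $A=0$, except with probability at most
$$C_1FN2^{-3J/2}=O(\chi^{-7}).$$
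In that case (6) gives $Q_d\equiv0$ exactly. Together with Lemma 3, this shows that each prior produces a domain of the required kind with probability $1-O(\chi^{-3})$.

The families and levels of the raw samples have the same law under both priors. With probability at least $1-F2^{-L}\ge1-\chi^{-2}$, no family is chosen more than $L$ times. Condition on such a choice. After averaging over types, the observation patterns of different states are independent. Given its type, the probability of a state's pattern is a product of at most $L$ factors from (8), so it belongs to $\mathcal P_L$. By Lemma 2(i), the conditional laws of all the raw samples agree under the two priors.

Passing to tasks from $D$ costs at most $n\,\mathrm E\zeta\le\chi^{-2}$ in total variation under each prior. The test's two average error probabilities therefore sum to at least $1-3\chi^{-2}$. Discarding the exceptional domains and taking a worst remaining domain under each prior proves the claim. □

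### The learners

Let $p(x,k)$ be the mean weight of $(x,k)$ after the scale feature is added. Thus $p(x)=\sum_kp(x,k)$.

**Lemma 4** *If $\chi(d)\le\chi$ and $\varepsilon>0$, the pairs $(x,k)$ with $p(x,k)<\varepsilon^22^k/(4\chi)$ have total mass at most $2\varepsilon$.*

*Proof* Scale $k$ implies $w_m(x)>2^{k-1}$. The pairs with $2^k\ge2\sigma(x)/\varepsilon$ therefore have total mass at most
$$\sum_x\mathrm E\big[w_m(x)\mathbf 1\{w_m(x)>\sigma(x)/\varepsilon\}\big]\le\varepsilon\sum_xp(x)=\varepsilon.$$
For each $x$, the remaining values of $2^k$ sum to at most $4\sigma(x)/\varepsilon$. The remaining pairs below the stated threshold thus have total mass at most $\varepsilon\sum_x\sigma(x)/\chi\le\varepsilon$. □

A task contains $x$ with probability at least $p(x,k)2^{-k}$. Lemma 4 with $\varepsilon=1/4$ therefore also gives the $\Omega(n/\chi)$ coverage mentioned in Sect. 1.

Two of the learners use the following rejection rule. Suppose $\bar w$ bounds all weights of a pair $x$. Scan $n$ tasks, accepting task $m$ with probability $w_m(x)/\bar w$. Let $\Phi(x)$ be the value in the first accepted task, or zero if there is none. An accepted value has mean $Q_d(x)$, so
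$$\mathrm E\,\Phi(x)=\big(1-(1-p(x)/\bar w)^n\big)Q_d(x).\tag{10}$$
In particular, every pair contributes nonnegative expected gain.

*Proof of Theorem 3* Let $\hat Q$ be the cross-task value function after adding the scale. Its weighted average over $k$ is $Q_d$. The feature's domain relevance is therefore $\|\hat Q\|^2-\|Q_d\|^2\le1-v$, and $\|\hat Q\|^2\ge v$. Under uniform weighting, the feature is constant within each task, so its task relevance is zero.

Apply the rejection rule to $(x,k)$ with $\bar w=2^k$. By Lemma 4 with $\varepsilon=v/4$, the pairs with $p(x,k)2^{-k}\ge v^2/(64\chi)$ contribute at least $v/2$ to $\|\hat Q\|^2$. Equation (10) gives the stated gain. □

*Proof of Theorem 2* (a) Assume $R<\infty$. Let $u(m)$ be the least positive weight in task $m$. Apply the rejection rule to $c_2,\dots,c_n$ with $\bar w=Ru(c_1)$, which bounds every weight in the domain.

Let $u_*$ be the least number with $\Pr(u\le u_*)\ge v/4$, so that $\Pr(u<u_*)\le v/4$. Draw $m$ from $D$ and $x$ from $w_m$, and let $k$ be the scale. By Lemma 4 with $\varepsilon=v/8$, with probability at least $1-v/2$ we have
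$$p(x)\ge p(x,k)\ge\frac{v^22^k}{256\chi}\ge\frac{v^2u_*}{256\chi}.$$
Since $x$ has law $p$, the pairs with $p(x)\ge v^2u_*/(256\chi)$ contribute at least $v/2$ to $\|Q_d\|^2$. With probability at least $v/4$, we have $\bar w\le Ru_*$. By (10), the expected gain is at least
$$\frac{v^2}8\left(1-e^{-v^2(n-1)/(256R\chi)}\right)\ge\frac n{CR\chi}.$$

(b) Put
$$\varepsilon=\frac v{16},\qquad L=\left\lceil\frac{2^{15}\chi}{v^2n}\right\rceil,\qquad b=\left\lfloor\frac n{2L}\right\rfloor.$$
For large $C$, the hypothesis gives $n\ge2L$, so $b\ge n/(4L)$. Define
$$H(z)=\frac{\int_{1-z^b}^1\kappa(s)\,ds}{\int_0^1\kappa(s)\,ds}=\sum_{k=1}^{2L-1}h_kz^{bk}.$$
This polynomial increases from zero to one on $[0,1]$. The coefficient bound, applied in the variable $z^b$, gives $\sum_k|h_k|\le36^L$. By (1), $\int_0^1\kappa\ge1/(16L^2)$ and
$$H(z)\le\frac{16}{L^2(1-z^b)}.\tag{11}$$
The learner returns $\Phi=36^{-L}\Psi$, where
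$$\Psi=\sum_kh_kQ_{(c_1,\dots,c_{bk})}.$$
It uses at most $n$ tasks, and $|\Phi|\le1$.

Fix $x$ with $p(x)>0$ and suppress it from the notation. Put
$$\Lambda(t)=\mathrm Ee^{-tw},\qquad Q^t=\frac{\mathrm E[wQe^{-tw}]}{\mathrm E[we^{-tw}]}\in[-1,1].$$
The identity $1/s=\int_0^\infty e^{-ts}dt$ and independence give
$$\mathrm E\,Q_{(c_1,\dots,c_k)}=k\int_0^\infty\mathrm E[wQe^{-tw}]\Lambda(t)^{k-1}dt.$$
Samples in which all weights vanish contribute zero to both sides. Consequently,
$$\mathrm E\Psi=\int_0^\infty Q^t\Big(-\frac d{dt}H(\Lambda(t))\Big)dt.\tag{12}$$

Let $t_0=\varepsilon/\sigma$. Since $\mathrm E[w(Q-Q_d)]=0$, for $t\le t_0$ we have
$$|Q^t-Q_d|=\frac{|\mathrm E[w(Q-Q_d)(e^{-tw}-1)]|}{\mathrm E[we^{-tw}]}\le\frac{2t\sigma}{1-t\sigma}\le4\varepsilon.$$
The nonnegative measure in (12) has mass $1-H(\Lambda(t_0))$ on $[0,t_0]$, and mass at most $H(\Lambda(t_0))$ elsewhere. Hence
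$$|\mathrm E\Psi-Q_d|\le4\varepsilon+2H(\Lambda(t_0)).$$

Next, $1-\Lambda(t_0)\ge t_0p-t_0^2\sigma p/2\ge\varepsilon p/(2\sigma)$. Using $1-e^{-s}\ge s/(1+s)$ in (11) gives
$$H(\Lambda(t_0))\le\frac{16}{L^2}\Big(1+\frac{2\sigma}{b\varepsilon p}\Big).$$
Summing over $x$,
$$\sum_xp(x)|\mathrm E\Psi(x)-Q_d(x)|\le4\varepsilon+\frac{32}{L^2}+\frac{256\chi}{\varepsilon nL}\le\frac v2.$$
Therefore $\mathrm E\,\Gamma(\Phi)\ge36^{-L}v/2\ge e^{-C\chi/n}$. □

*Proof of Proposition 1* (a) Put $\alpha(x)=\mathrm E[w_m(x)Q_m(x)]$. Relevance equals $\sum_x\alpha(x)^2/p(x)$ minus the same expression formed from cell totals. On the cone $|\alpha|\le p$, the function $\alpha^2/p$ changes by at most $2|\Delta\alpha|+|\Delta p|$.

The sample means of $\alpha(x)$ and $p(x)$ each have expected error at most $\sqrt{\sigma(x)p(x)/n}$. By Cauchy–Schwarz, the sample relevance has expected error at most $6\sqrt{\chi/n}$. Thresholding at $v/2$ succeeds with $O(\chi/v^2)$ tasks.

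(b) Every task has the same number $S$ of pairs, and at most $\chi S$ pairs occur in the domain. Draw two samples of $n$ tasks. For $i=1,2$, let $n_i(x)$ be the count of $x$ in sample $i$, and let $\bar Q_i(x)$ be its mean value there, or zero if it is absent. Put
$$Z=\frac1{Sn}\sum_x\min\{n_1(x),n_2(x)\}\,\bar Q_1(x)\bar Q_2(x).$$
Adding or removing one observation changes a summand by at most three. Replacing a task therefore changes $Z$ by at most $6/n$. The Efron–Stein inequality gives $\operatorname{Var}Z\le36/n$.

Given positive counts, the two means are independent with expectation $Q_d(x)$. Thus $\mathrm EZ=0$ when $Q_d\equiv0$.

Each count is binomial with mean $\lambda=nSp(x)$. By the Paley–Zygmund inequality, it is at least $\lambda/2$ with probability at least $\min\{1,\lambda\}/8$. Since counts are integers, $\mathrm E\min\{n_1,n_2\}\ge\lambda\min\{1,\lambda\}/128$.

The pairs with $p(x)<v/(2\chi S)$ have total mass at most $v/2$. When $\|Q_d\|^2\ge v$, it follows that
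$$\mathrm EZ\ge\frac v{256}\min\Big\{1,\frac{nv}{2\chi}\Big\}.$$
By Chebyshev's inequality, thresholding at half this value succeeds with $n=O(\chi^{2/3})$. □
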